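# The Regret–Violation Frontier of Contextual Games with Smooth Context-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much constraint violation a no-regret player must accept in a repeated game whose unknown constraint depends on the context. Maddux and Kamgarpour (2024) treat large context spaces by assuming that the reward and the best feasible policy are Lipschitz, but they restrict this analysis to context-independent constraints. We keep their Lipschitz assumption and show that removing the restriction creates an unavoidable trade-off. Suppose that rewards are known, contexts are $d$-dimensional, actions are $p$-dimensional and the constraint is $\alpha$-Hölder. For $0<\rho<1/(d+2)$, the least worst-case violation compatible with regret $T^{1-\rho}$ is $T^{e(\rho)+o(1)}$, where

$$e(\rho)=1-\frac{\alpha\left(1-\min\{d,p\}\cdot\min\{\rho,\frac1{2\alpha+d+p}\}\right)}{2\alpha+\max\{d,p\}}.$$

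The lower bound needs only an opponent who observes contexts and actions, and it also applies to coordinated equilibrium learning. The matching algorithm allows adaptive contexts and opponents. We obtain the analogous frontier for squared exponential kernels with short lengthscales. For Matérn kernels we prove that a trade-off exists in a range of parameters, without determining the whole curve.

## 1 Introduction

Whether an action is admissible often depends on outside conditions. A controller setting that keeps a room comfortable on a mild day can fail on a cold one. Its cost, meanwhile, depends on what other buildings consume. Such problems are repeated contextual games with unknown constraints, and a player is judged by both her regret and her cumulative constraint violation.

Maddux and Kamgarpour (2024) introduced this model and the algorithm c.z.AdaNormalGP. For contexts in $[0,1]^d$, their Theorem 3 gives regret $\tilde O(T^{(d+1)/(d+2)})$, plus a term for learning the reward, and violation $\tilde O(\gamma^T\sqrt T)$. Here $\gamma^T$ is the information gain of the constraint kernel. The theorem assumes that the best feasible policy is Lipschitz and, as a simplification, that the constraints do not depend on the context.

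In this paper, we ask what is possible without that simplification. The constraint then lives on a space of dimension $d+p$. A player might hope to avoid learning most of it, because a feasible Lipschitz policy links neighboring contexts. This hope is justified if she only wants sublinear regret: the effective dimension is then $\max\{d,p\}$. Smaller regret forces her to spread her play over many policies, and she must learn the constraint along each of them. We determine exactly how the effective dimension rises to $d+p$.

**Related work.** The Lipschitz-policy analysis of contextual games is due to Sessa et al. (2020), following Hazan and Megiddo (2007). Without constraints, Cesa-Bianchi et al. (2017) give better full-information rates by chaining, and a bandit upper bound governed by $d+p$. They point out that the lower bound of Slivkins (2014) does not seem to apply to Lipschitz policies. Xu et al. (2023) bound violations for a single agent without contexts, and Scarlett et al. (2017) prove the corresponding kernel lower bounds for regret.

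Sarkar and Sinha (2026) and Pandit et al. (2026) reduce constrained contextual bandits to regression, with fixed mean rewards. Gangrade et al. (2022) and Aggarwal (2026) prove regret–violation lower bounds from one-dimensional two-point tests. We know of no earlier trade-off between regret and the dimension in which a constraint has to be learned.

Several of our tools are borrowed. Adversaries that punish an action after a quota of plays appear in Bacchiocchi et al. (2026) and in *A Few Experts Suffice* (2026), where they force the use of many distinct experts. Our testing argument follows Auer et al. (2002). Cell-wise confidence bounds follow Janz et al. (2020) and Liu et al. (2021). The scheduling rule in our algorithm is the load balancing used for the Write-All problem (Kanellakis and Shvartsman, 1992).

**Contributions.** Under the Lipschitz assumption, with known rewards, we prove lower and upper bounds that match up to factors $T^{o(1)}$. For $\alpha$-Hölder constraints:

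- With regret $o(T)$, the optimal violation exponent is $\frac{\alpha+\max\{d,p\}}{2\alpha+\max\{d,p\}}$.
- With the regret exponent of Maddux and Kamgarpour, and $\alpha>1/2$, it is $\frac{\alpha+d+p}{2\alpha+d+p}$.
- Between these regret levels it is $e(\rho)$.

We also show that the lower bound binds every protocol whose empirical play approaches a constrained equilibrium. For $d>p\ge2$, the sloped part of the frontier can be beaten when the opponents are fixed and the reward is also Lipschitz in the context.

## 2 Problem Setup

A player has a finite action set $\mathcal A\subset[0,1]^p$. Contexts lie in $\mathcal Z\subseteq[0,1]^d$, and $b\in\mathcal B$ denotes the joint action of her opponents. She has a reward $r:\mathcal A\times\mathcal B\times\mathcal Z\to[0,1]$ and an unknown constraint $g:\mathcal A\times\mathcal Z\to\mathbb R$. We write $|\cdot|$ for the sup norm and set

$$D=d+p,\qquad u=\max\{d,p\},\qquad v=\min\{d,p\}.$$

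In round $t\le T$, the context $z^t$ is revealed, and $a^t$ and $b^t$ are chosen simultaneously. Contexts and opponents may depend arbitrarily on the past. The horizon $T$ is known. A policy $\pi:\mathcal Z\to\mathcal A$ is *feasible* if $g(\pi(z^t),z^t)\le0$ for all $t$. Regret and violation are

$$R^T=\max_{\pi\text{ feasible}}\sum_{t=1}^T\big[r(\pi(z^t),b^t,z^t)-r(a^t,b^t,z^t)\big],\qquad \mathcal V^T=\sum_{t=1}^T[g(a^t,z^t)]_+ .$$

**Assumption 1 (Feasibility and Lipschitz assumption).** For a known integer $L\ge1$, the maximum above is attained by a policy $\pi^*$ that is $L$-Lipschitz on the revealed contexts. The reward is $L$-Lipschitz in $a$.

Up to the choice of norm, this corresponds to Assumptions 1 and 4 of Maddux and Kamgarpour.

### 2.1 Feedback model and regularity assumption

**Assumption 2 (Feedback assumption).** The player observes $b^t$ and $g(a^t,z^t)+\xi^t$, where $\xi^t$ is conditionally $1$-sub-Gaussian. From earlier rounds and $(b^t,z^t)$ she can compute $\hat r^t:\mathcal A\to[0,1]$ such that, with probability at least $1-1/T$,

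$$\hat r^t(a)\ge r(a,b^t,z^t)\quad\text{for all }a,t,\qquad \sum_t\big[\hat r^t(a^t)-r(a^t,b^t,z^t)\big]\le\Gamma_T .$$

A known reward gives $\Gamma_T=0$. For a noisily observed reward in a reproducing kernel Hilbert space (RKHS), the clipped upper confidence bounds of c.z.AdaNormalGP give $\Gamma_T=\tilde O(\gamma_0^T\sqrt T)$, where $\gamma_0^T$ is the information gain of the reward kernel.

**Assumption 3 (Regularity assumption).** For a known constant $B\ge1$, the constraint extends to a function on $[0,1]^D$ in one of the following known classes.

- **(Hö)** The $\alpha$-Hölder ball. Derivatives up to order $\underline\alpha=\lceil\alpha\rceil-1$ are bounded by $B$, and those of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant $B$.
- **(SE)** The RKHS ball of radius $B$ for the kernel $\exp(-\|x-x'\|_2^2/2l^2)$. Here $T^{-1/(2D)}\le l\le l_0$, and $l_0>0$ is a small constant depending on $D$.

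For $\alpha>D/2$, class (Hö) lies in a Matérn RKHS ball, so it meets the kernel assumption of Maddux and Kamgarpour. Constants and $o(1)$ terms below depend only on the dimensions, the smoothness, $L$, $B$ and $\rho$.

With $\rho_0=1/(2\alpha+D)$, the frontier is

$$\Psi(T,\epsilon)=\begin{cases}T\,\big(T\max\{\epsilon,T^{-\rho_0}\}^{v}\big)^{-\alpha/(2\alpha+u)}&\text{for (Hö)},\\[2pt] \sqrt{T\,l^{-u}\max\{\epsilon,l\}^{-v}}&\text{for (SE)}.\end{cases}$$

For (Hö), $\Psi(T,T^{-\rho})=T^{e(\rho)}$.

## 3 The Lower Bound

**Theorem 1.** Fix either class. There is $c>0$ such that, for all large $T$ and all $\epsilon\in(0,1/8]$, there exist:

- a two-player constant-sum game with known rewards, $|\mathcal A||\mathcal Z|\le T$ and standard Gaussian noise;
- a fixed context sequence, and a deterministic opponent who sees only contexts and actions;
- a family of constraints in the class, each satisfying Assumption 1 with $L=1$ on every path of play.

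Every learner with $\mathbb E R^T\le\epsilon T$ on the whole family has $\mathbb E\mathcal V^T\ge c\,\Psi(T,\epsilon)$ on some member.

The proofs for this section are in Appendix A.1.

### 3.1 The lane game

Let $h\le\sigma\le\eta\le1$ be powers of two. The contexts form the grid $\mathcal Z=\sigma\{0,\dots,1/\sigma-1\}^d$ and are presented cyclically. The action set is the union of the *lanes*

$$A_j=\eta j+\tfrac h{256}\{0,\dots,128\sigma/h-1\}^p,\qquad j\in\{0,\dots,1/\eta-1\}^p .$$

There are $m=\sigma^{-d}$ contexts, $k=\eta^{-p}$ lanes and $n=(128\sigma/h)^p$ actions per lane. Put $W=mkn$.

The opponent chooses a set $S$ of lanes. For $a\in A_j$, the learner receives

$$r(a,S)=\frac12-\frac\eta2\Big(\mathbb 1\{j\in S\}-\frac{|S|}k\Big),$$

and the opponent receives $1-r$. Let $\tau=\lceil8T/(mk)\rceil$. The *quota opponent* chooses the lanes that the learner has already played at least $\tau$ times in the current context.

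A constraint is specified by a hidden action $\theta_{z,j}\in A_j$ for each context and lane, a special lane $j^*$, and a number $\iota\in(0,\Delta)$:

$$g(a,z)=\begin{cases}0&a=\theta_{z,j^*},\\ \iota&a=\theta_{z,j}\text{ for some }j\ne j^*,\\ \Delta&\text{otherwise.}\end{cases}$$

The only feasible policy is $z\mapsto\theta_{z,j^*}$. It is $1$-Lipschitz because a lane has diameter below $\sigma/2$. Distinct lanes are at least $\eta/2$ apart, so $r$ is $1$-Lipschitz too.

Finding one hidden action takes about $n/\Delta^2$ plays. The quota is set so that the learner must usually leave a lane before she has found it.

**Lemma 1.** Suppose that $mk\le T$ and $0<\Delta\le\frac1{100}\sqrt{W/T}$. Suppose also that one of the following holds for all $(\theta,j^*,\iota)$.

1. The learner faces the quota opponent and has expected regret at most $\eta T/8$.
2. The players follow a joint protocol that learns about $g$ only through the observations, and both have expected regret at most $\eta T/8$.

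Then $\mathbb E\mathcal V^T\ge\Delta T/4$ for some $(\theta,j^*,\iota)$.

### 3.2 Game equilibria

Maddux and Kamgarpour define constrained contextual coarse correlated equilibria (c.z.CCE) by an incentive inequality and a feasibility inequality. For the empirical joint policy, the errors in these inequalities are the players' average regrets and average violations. Coordination between the players does not remove the trade-off.

**Proposition 1.** In the games of Theorem 1, let both players follow any joint protocol that is not told $g$. If the empirical joint policy has expected incentive error at most $\epsilon$ on the whole family, then on some member its expected feasibility error is at least $c\,\Psi(T,\epsilon)/T$.

## 4 The SearchHedge Algorithm

Fix $\rho\ge0$ and set

$$q=\lceil e^{\sqrt{\ln T}}\rceil,\qquad \eta=1/\lceil q^2T^\rho\rceil .$$

Partition $[0,1]^D$ into *cells* of side $h$. For (SE), take $h=1/\lceil1/l\rceil$. For (Hö), take

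$$h=1/\lceil T^\omega\rceil,\qquad \omega=\frac{1-v\min\{\rho,\rho_0\}}{2\alpha+u}.$$

Each cell maintains a lower confidence bound $\mathrm{LCB}^t$ on $g$ from its own observations (Lemma 2). Violation is governed by the number of cells ever played, so the algorithm aims to visit few of them.

Let $J\ge0$ be the least integer with $\eta q^{-J}\le h$, and put $\eta_j=\eta q^{j-J}$.

- A *level-$j$ context cube* is a member of the grid partition of $[0,1]^d$ with side $\eta_j$.
- A *level-$j$ window* is a closed cube in $\mathbb R^p$ with side $2Lq\eta_j$.
- Its $(2q-1)^p$ *sub-windows* are the level-$(j-1)$ windows inside it whose corners are offset from its own by multiples of $L\eta_j$.

Every subset of a level-$j$ window with diameter at most $L\eta_j$ lies in one of its sub-windows.

A search tries to refute the claim that a feasible Lipschitz policy maps a given context cube into one of a list of windows. Until it succeeds, it supplies actions. Refuting a window in any part of the cube refutes it for the whole cube, so different parts can share the work.

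**Algorithm 1: $\mathrm{Search}_j(Q,\mathcal U)$**, for a level-$j$ context cube $Q$ and a list $\mathcal U$ of level-$j$ windows. Its state persists between queries, and halting is permanent.

If $j=0$, answer a query $z^t$ with any $a\in\mathcal A\cap\bigcup\mathcal U$ such that $\mathrm{LCB}^t(a,z^t)\le0$. Halt if there is none.

If $j\ge1$, call the $P=q^d$ level-$(j-1)$ cubes in $Q$ *workers*. Split the sub-windows of $\mathcal U$ into at most $P$ nonempty *tasks*, each of size at most $\lceil|\mathcal U|(2q-1)^p/P\rceil$. Initially all tasks are open and all workers are idle. On a query $z^t$, repeat:

1. Halt if no task is open.
2. Let $Q'$ be the worker containing $z^t$. If it is idle, assign it to an open task $\mathcal T$ with the fewest workers, and create the child $\mathrm{Search}_{j-1}(Q',\mathcal T)$.
3. Query the child of $Q'$. If it answers, return its answer.
4. Otherwise close its task and make all workers on that task idle.

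Let $\mathcal U_0$ consist of the level-$J$ windows with lower corners in $(Lq\eta\,\mathbb Z^p)\cap[0,1)^p$. Then $|\mathcal U_0|\le\eta^{-p}$, and every subset of $[0,1]^p$ with diameter at most $L\eta$ lies in one of them.

**Algorithm 2: SearchHedge.** For every level-$J$ cube $Q$ and every $U\in\mathcal U_0$, create $\mathrm{Search}_J(Q,\{U\})$ with score $G_{Q,U}=0$. Set $\lambda=(T\eta^d)^{-1/2}$. In round $t$:

1. Query all running searches of the cube $Q\ni z^t$, and collect their answers $a_U^t$.
2. Play $a_U^t$ with probability proportional to $\exp(\lambda G_{Q,U})$. If there is no answer, play arbitrarily.
3. Add $\hat r^t(a_U^t)$ to the score of each search that answered, and update the confidence bound in the cell played.

**Theorem 2.** Let $0\le\rho\le1/(d+2)$. Under Assumptions 1–3, with probability at least $1-3/T$, SearchHedge satisfies

$$R^T\le\frac{2L^2}{q}T^{1-\rho}+T^{\frac{1+d\rho}2+o(1)}+\Gamma_T,\qquad \mathcal V^T\le T^{o(1)}\,\Psi(T,T^{-\rho}).$$

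Thus $R^T\le T^{1-\rho+o(1)}+\Gamma_T$. If $\rho<1/(d+2)$, then $R^T\le o(T^{1-\rho})+\Gamma_T$.

The proof is in Appendix A.2. The failure event adds only $O(1)$ to the expectations, so Theorems 1 and 2 combine as follows.

**Corollary 1.** Let rewards be known and $0<\rho<1/(d+2)$. Consider the learners with $\mathbb ER^T\le T^{1-\rho}$ on every instance satisfying Assumptions 1–3. Their least worst-case expected violation is $T^{o(1)}\Psi(T,T^{-\rho})$.

### 4.1 Fixed opponents

The next result shows that part of this cost is due to playing against other agents.

**Proposition 2.** Consider (Hö) with $d>p\ge2$ and $0<\rho<\rho_0$, under Assumptions 1–3. Suppose that the opponents repeat one action, and that the resulting reward $r(a,z)$ is known and $L$-Lipschitz in $(a,z)$. Then, with probability at least $1-1/T$, some learner achieves $R^T\le o(T^{1-\rho})$ and $\mathcal V^T\le T^{1-\alpha\omega'+o(1)}$, where

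$$\omega'=\min\Big\{\frac{1-\rho}{2\alpha+d},\frac{1-d\rho}{2\alpha+p}\Big\},\qquad 1-\alpha\omega'<e(\rho).$$

## 5 Examples

**Hölder constraints.** Take $d=p=1$ and $\alpha=2$. As the regret falls from $T$ to $T^{5/6}$, the optimal violation rises from $T^{3/5}$ to $T^{2/3}$ along the curve $R^2\mathcal V^5=T^{5+o(1)}$. It then stays at $T^{2/3+o(1)}$ down to regret $T^{2/3+o(1)}$.

**Squared exponential kernels.** On $[0,1]^D$, the information gain in class (SE) is $\gamma^T=l^{-D}T^{o(1)}$. At the regret exponent of Maddux and Kamgarpour, the optimal violation is therefore $\sqrt{\gamma^TT}\,T^{o(1)}$. Their bound $\gamma^T\sqrt T$ can be improved by a factor $\sqrt{\gamma^T}$, and by no further power of $T$. Allowing regret $\epsilon T$ with $\epsilon>l$ saves an additional factor $(\epsilon/l)^{v/2}$.

**Matérn kernels.** Here our bounds are partial.

**Corollary 2.** Replace Assumption 3 by the unit ball of the Matérn-$\nu$ RKHS on $[0,1]^D$, and let rewards be known.

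1. Let $p\ge d$. For every $\delta>0$, expected regret $o(T)$ is compatible with expected violation $O(T^{\frac{\nu+p}{2\nu+p}+\delta})$. Every learner has worst-case expected violation $\Omega(T^{\frac{\nu+p}{2\nu+p}})$.
2. For all $d$ and $p$, worst-case expected regret $T^{\frac{d+1}{d+2}+o(1)}$ forces worst-case expected violation $\Omega(T^{\frac{2\nu+3D}{4\nu+4D}})$.

The first exponent is that of a problem with no contexts. The second exceeds it exactly when $2\nu d>pD$. For Matérn-$5/2$ with $d=p=1$, they are $7/12$ and $11/18$. Appendix A.3 contains the proofs for this section.

## 6 Conclusion and further discussion

Context-dependent constraints couple regret and violation, even when the best feasible policy is Lipschitz. We determined this coupling up to subpolynomial factors for Hölder constraints and for short-lengthscale squared exponential kernels.

The full Matérn frontier remains open. Our upper bound also stops at regret exponent $(d+1)/(d+2)$, although the lower bound holds below it. Finally, the hard games depend on $T$ and give the opponent $2^k$ actions. An opponent with a low-dimensional action set might lead to a different curve.

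## References

*A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions* (2026). arXiv:2612.28113.

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Aggarwal, V. (2026). Constrained online learning with noisy constraint values. arXiv:2609.06921.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Bacchiocchi, F., Cesari, T., and Colomboni, R. (2026). An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML*.

Gangrade, A., Chen, T., and Saligrama, V. (2022). Safe linear bandits over unknown polytopes. arXiv:2209.13694.

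Hazan, E. and Megiddo, N. (2007). Online learning with prior knowledge. *COLT*.

Janz, D., Burt, D., and González, J. (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.

Kanellakis, P. and Shvartsman, A. (1992). Efficient parallel algorithms can be made robust. *Distributed Computing*.

Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.

Maddux, A. M. and Kamgarpour, M. (2024). Multi-agent learning in contextual games under unknown constraints. *AISTATS*. arXiv:2310.14685.

Pandit, K., Ganguly, S., and Ghosh, A. (2026). Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880.

Sarkar, D. and Sinha, A. (2026). A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.

Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

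Sessa, P. G., Bogunovic, I., Krause, A., and Kamgarpour, M. (2020). Contextual games: Multi-agent learning with side information. *NeurIPS*.

Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR*.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Xu, W., Jiang, Y., Svetozarevic, B., and Jones, C. (2023). Constrained efficient global optimization of expensive black-box functions. *ICML*.

## A Appendix

### A.1 Supplementary Material for Section 3

We first show that low regret forces many plays before the quota is reached. We then show that few of these plays hit a hidden action. Finally, we choose the scales.

#### A.1.1 Proof of Lemma 1

Call a round *early* if its context–lane pair has been played fewer than $\tau$ times before. Let $T_{\rm e}$ be the number of early rounds. Each context $z$ occurs $T_z\le2T/m$ times, and $\tau\le9T/(mk)$.

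*Step 1: removing the special lane.* Draw all $\theta_{z,j}$ and $j^*$ independently and uniformly. Let $\mathbb E$ refer to the model with $\iota=0$, whose law does not depend on $j^*$. By Pinsker's inequality, the law of play for $\iota>0$ is within total variation $\iota\sqrt T/2$ of this law.

For $\iota>0$, the learner's benchmark is the reward of lane $j^*$. For every $S$, the average reward over lanes is $1/2$. Averaging her regret bound and letting $\iota\downarrow0$ gives

$$\mathbb E\bar R\le\eta T/8,\qquad\text{where }\bar R=\frac T2-\sum_tr(a^t,S^t).$$

In case 2, the opponent's regret $R_2^T$ is a bounded function of the actions. The same limit gives $\mathbb ER_2^T\le\eta T/8$.

*Step 2: half of the rounds are early.* In case 1, $|S^t|\le T_{z^t}/\tau\le k/4$. The played lane belongs to $S^t$ exactly when the round is not early. Hence

$$\bar R\ge\frac\eta2\Big(T-T_{\rm e}-\frac T4\Big),$$

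and so $\mathbb ET_{\rm e}\ge T/2$.

In case 2, let $N_{z,j}$ be the total number of plays of the pair $(z,j)$. The opponent's policy $S(z)=\{j:N_{z,j}>\tau\}$ earns

$$\frac T2+\frac\eta2\sum_z\sum_{j\in S(z)}\Big(N_{z,j}-\frac{T_z}k\Big)\ge\frac T2+\frac\eta2(T-T_{\rm e}),$$

because $T_z/k\le\tau$. The opponent actually earns $T/2+\bar R$. Therefore $\bar R+R_2^T\ge\frac\eta2(T-T_{\rm e})$, and again $\mathbb ET_{\rm e}\ge T/2$.

*Step 3: few early rounds hit a hidden action.* Fix $(z,j)$ and all other hidden actions. For $a\in A_j$, let $X_a$ count the early plays of $(a,z)$, so that $\sum_aX_a\le\tau$. Let $P_a$ be the model with $\theta_{z,j}=a$. Let $P_\varnothing$ be the model with $g=\Delta$ on all of $A_j\times\{z\}$.

Stop the history at the $\tau$-th play of $(z,j)$, or at time $T$ if that comes first. The stopped history determines $X_a$. By the chain rule, its laws satisfy

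$$\mathrm{KL}(P_\varnothing\|P_a)=\tfrac12\Delta^2\,\mathbb E_\varnothing X_a .$$

Pinsker's and Jensen's inequalities give

$$\frac1n\sum_a\mathbb E_aX_a\le\frac1n\sum_a\Big(\mathbb E_\varnothing X_a+\frac{\tau\Delta}2\sqrt{\mathbb E_\varnothing X_a}\Big)\le\tau\Big(\frac1n+\frac\Delta2\sqrt{\frac\tau n}\Big).$$

Sum over the $mk$ pairs, using $n\ge128$ and $\tau/n\le9T/W$. The expected number of early hits is at most

$$9T\Big(\frac1{128}+\frac3{200}\Big)<0.21\,T .$$

By Step 2, the expected number of rounds with $g(a^t,z^t)=\Delta$ exceeds $0.29\,T$. For small $\iota>0$ it still exceeds $T/4$ on average over $(\theta,j^*)$, and hence for some $(\theta,j^*)$. ∎

#### A.1.2 Proof of Theorem 1 and Proposition 1

Take $\sigma=h$ if $d\ge p$, and $\sigma=\eta$ otherwise. In both cases

$$W=128^p\,h^{-u}\eta^{-v}.$$

We choose $\eta\ge8\epsilon$, so that case 1 of Lemma 1 yields the theorem and case 2 yields the proposition.

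*Class (Hö).* Let $\eta$ be the least power of two that is at least $\max\{8\epsilon,T^{-\rho_0}\}$. Put $y=(T\eta^v)^{-1/(2\alpha+u)}$, which satisfies $y\le T^{-\rho_0}\le\eta$. Let $h$ be the power of two in $(y/2,y]$. Since $y^{-u}\eta^{-v}=Ty^{2\alpha}$, for large $T$ we have

$$Th^{2\alpha}\le W\le128^p2^u\,T^{1-2\alpha\rho_0}\le T .$$

Thus Lemma 1 applies with $\Delta=c_0h^\alpha$ for any $c_0\le1/100$.

Fix a smooth function $\varphi$ with $\varphi(0)=1$ and support in $\{|x|<1/512\}$. The points of $\mathcal A\times\mathcal Z$ lie on the lattice $\frac h{256}\mathbb Z^D$. Each constraint is therefore the restriction of

$$\Delta-\sum_{z,j}c_{z,j}\,\varphi\Big(\frac{x-(\theta_{z,j},z)}h\Big),\qquad c_{z,j}\in\{\Delta,\Delta-\iota\},\tag{1}$$

and the summands have disjoint supports. Derivatives of order $i\le\underline\alpha+1$ are $O(\Delta h^{-i})$. Those of order $\underline\alpha$ consequently vary by $O(\Delta h^{-\underline\alpha}\min\{1,|x-x'|/h\})$ between $x$ and $x'$. The Hölder norm is thus $O(\Delta h^{-\alpha})$, which is at most $1$ for small $c_0$.

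Since $h>y/2$ and $\eta\le16\max\{\epsilon,T^{-\rho_0}\}$, we obtain $\Delta T/4\ge c\Psi(T,\epsilon)$.

*Class (SE).* Choose $c_D\ge1$ such that

$$\sum_{w\in\mathbb Z^D\setminus\{0\}}e^{-c_D^2\|w\|_2^2/2}\le\frac12,$$

and set $l_0=1/(512c_D)$. Let $h$ be the power of two in $[256c_Dl,512c_Dl)$. Let $\eta$ be the least power of two that is at least $\max\{8\epsilon,h\}$. Then $W\le l^{-D}\le\sqrt T$. Take $\Delta=\frac1{100}\sqrt{W/T}$.

By diagonal dominance, the kernel matrix on $\mathcal A\times\mathcal Z$ is at least $I/2$. The minimum-norm interpolant of $g$ thus has squared norm at most $2W\Delta^2\le1$. Lemma 1 gives violation at least $\sqrt{WT}/400\ge c\Psi(T,\epsilon)$. ∎

### A.2 Supplementary Material for Section 4

Three lemmas bound the violation per cell, show that a correct search never halts, and count the cells visited. The theorem then follows from the usual analysis of exponential weights.

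**Lemma 2.** Let $\zeta=h^\alpha$ for (Hö) and $\zeta=0$ for (SE). There are cell-wise bounds $\mathrm{LCB}^t$ such that, with probability at least $1-1/T$:

- $\mathrm{LCB}^t\le g$ everywhere, for all $t$;
- for each cell played $n$ times, the sum of $(g-\mathrm{LCB}^t)(a^t,z^t)$ over those plays is at most $T^{o(1)}(\sqrt n+n\zeta)$.

*Proof.* Work in one cell with failure probability $\delta=h^D/T$, and take a union bound over cells.

For (Hö), rescale the cell to the unit cube. Let $\phi(x)$ list the $n_\alpha$ monomials of degree at most $\underline\alpha$, divided by $\sqrt{n_\alpha}$. Taylor's theorem gives $g=\vartheta^\top\phi+f$, where $\|\vartheta\|_2\le C$ and $|f|\le C\zeta$ for a known constant $C$.

After $n$ observations $y_i$ with features $\phi_i$, put $\Lambda_n=I+\sum_i\phi_i\phi_i^\top$ and $\hat\vartheta=\Lambda_n^{-1}\sum_i\phi_iy_i$. By Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$, for all $n$,

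$$\Big\|\sum_{i\le n}\phi_i\xi_i\Big\|^2_{\Lambda_n^{-1}}\le n_\alpha\ln(1+n)+2\ln\frac1\delta,\qquad \sum_{i\le n}\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2n_\alpha\ln(1+n).$$

Moreover,

$$\hat\vartheta-\vartheta=\Lambda_n^{-1}\Big(\sum_i\phi_i\xi_i+\sum_i\phi_if_i-\vartheta\Big),\qquad \Big\|\sum_i\phi_if_i\Big\|_{\Lambda_n^{-1}}\le\Big(\sum_if_i^2\Big)^{1/2}\le C\zeta\sqrt n .$$

Hence, for a known $\beta=O(\sqrt{\ln T})$,

$$|\hat\vartheta^\top\phi(x)-g(x)|\le w_n(x):=(\beta+C\zeta\sqrt n)\|\phi(x)\|_{\Lambda_n^{-1}}+C\zeta .$$

Set $\mathrm{LCB}=\hat\vartheta^\top\phi-w_n$. Then $0\le g-\mathrm{LCB}\le2w_n$, and the Cauchy–Schwarz inequality gives the claimed sum.

For (SE), let $\mu_n$ and $\hat\sigma_n$ be the Gaussian process mean and standard deviation computed from the cell's data. Let $\gamma_n$ be the information gain on the cell. Theorem 2 and Lemma 4 of Chowdhury and Gopalan (2017) give, with probability at least $1-\delta$ and for all $n\le T$,

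$$|\mu_n-g|\le w_n:=\Big(B+\sqrt{2(\gamma_n+1+\ln(1/\delta))}\Big)\hat\sigma_n,\qquad\sum_{i\le n}\hat\sigma_{i-1}(x_i)=O(\sqrt{n\gamma_n}).$$

The cell has side at most $l$. After rescaling, Theorem 5 of Srinivas et al. (2010) gives $\gamma_n=O(\ln^{D+1}T)$, uniformly in $l$. Take $\mathrm{LCB}=\mu_n-w_n$. ∎

Write $\pi^*(Q)=\{\pi^*(z^t):t\le T,\ z^t\in Q\}$. The next two lemmas hold path by path, so $\pi^*$ may depend on the entire play.

**Lemma 3.** Every answer of $\mathrm{Search}_j(Q,\mathcal U)$ lies in $\bigcup\mathcal U$ and satisfies $\mathrm{LCB}^t\le0$. On the event of Lemma 2, if one window of $\mathcal U$ contains $\pi^*(Q)$, then the search never halts.

*Proof.* The first claim follows from the definition by induction on $j$. We prove the second in the same way.

At level $0$, the action $\pi^*(z^t)$ is always an admissible answer, because $\mathrm{LCB}^t\le g\le0$ there.

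At level $j\ge1$, the set $\pi^*(Q)$ has diameter at most $L\eta_j$. It therefore lies in a sub-window, which belongs to some task $\mathcal T$. For every worker $Q'$ we have $\pi^*(Q')\subseteq\pi^*(Q)$. By induction, no child working on $\mathcal T$ halts. So $\mathcal T$ is never closed. ∎

**Lemma 4.** Let $\mu=\max\{1,\eta/h\}$. For any sequence of queries, the pairs (answer, query) produced by $\mathrm{Search}_J(Q,\mathcal U)$ lie in at most $T^{o(1)}(|\mathcal U|\mu^p+\mu^u)$ cells.

*Proof.* We first count the children of a single search. Order its tasks by closing time, placing those that never close last.

Consider the task that is $i$-th from the end. Whenever it receives a worker, at least $i$ tasks are open and at most $P-1$ workers are busy. As a least loaded task, it has at most $(P-1)/i$ workers at that moment. Workers leave it only when it closes, so it receives at most $1+(P-1)/i$ workers in total. The search therefore creates at most

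$$\sum_{i=1}^P\Big(1+\frac{P-1}i\Big)\le\kappa P\quad\text{children},\qquad\kappa=2+\ln P .$$

Hence there are at most $(\kappa P)^J$ descendants at level $0$. Put $F=(2q)^p$. A list of size $N$ produces child lists of size at most $NF/P+1$. Each level-$0$ list thus has size at most

$$|\mathcal U|(F/P)^J+J\max\{1,F/P\}^J .$$

The total size of all level-$0$ lists is at most

$$\kappa^J\big(|\mathcal U|F^J+J\max\{P,F\}^J\big)\le(2^p\kappa)^J\big(|\mathcal U|q^{pJ}+Jq^{uJ}\big).$$

We have $q^J\le q\mu$ and $q=T^{o(1)}$. Also $J$ and $\kappa$ are $O(\sqrt{\ln T})$, so $(2^p\kappa)^J=T^{o(1)}$. Finally, $\eta_0\le h$, so the product of a level-$0$ window and a level-$0$ context cube meets at most $2^d(2Lq+2)^p=T^{o(1)}$ cells. ∎

#### A.2.1 Proof of Theorem 2

Work on the events of Assumption 2 and Lemma 2. For each level-$J$ cube $Q$, choose $U_Q\in\mathcal U_0$ containing $\pi^*(Q)$. By Lemma 3 its search never halts, so every played action is the answer of some search.

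*Violation.* Let $W$ be the number of cells played. There are at most $\eta^{-D}$ top-level searches. If $\eta>h$, Lemma 4 gives $W\le T^{o(1)}\eta^{-D}(\eta/h)^u$. In all cases $W\le h^{-D}$. Hence

$$W\le T^{o(1)}h^{-u}\max\{\eta,h\}^{-v}.$$

At each played point, $\mathrm{LCB}^t\le\min\{0,g\}$, so $[g]_+\le g-\mathrm{LCB}^t$. Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathcal V^T\le T^{o(1)}\big(\sqrt{WT}+T\zeta\big).\tag{2}$$

For (SE), this is the claim. For (Hö) with $\rho\le\rho_0$, we have $u\omega+v\rho=1-2\alpha\omega$. For $\rho>\rho_0$, we have $\omega=\rho_0$ and $D\omega=1-2\alpha\omega$. In either case $W\le T^{1-2\alpha\omega+o(1)}$, and (2) gives

$$\mathcal V^T\le T^{1-\alpha\omega+o(1)}=T^{e(\rho)+o(1)}.$$

*Regret.* Let $\bar r^t$ be the mean of $\hat r^t(a^t)$ under the algorithm's sampling distribution. For a cube $Q$ visited $n_Q$ times, consider the sum of $\exp(\lambda G_{Q,U})$ over its running searches.

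This sum starts at $|\mathcal U_0|$ and decreases when a search halts. By Hoeffding's lemma, a score update multiplies it by at most $\exp(\lambda\bar r^t+\lambda^2/8)$. It always includes the term for $U_Q$. Therefore

$$\sum_{t:z^t\in Q}\big(\hat r^t(a^t_{U_Q})-\bar r^t\big)\le\frac{\ln|\mathcal U_0|}\lambda+\frac{\lambda n_Q}8 .$$

Summed over the $\eta^{-d}$ cubes, the right side is at most $(1+\ln|\mathcal U_0|)\sqrt{T\eta^{-d}}$.

The function $\hat r^t$ does not depend on the draw of $a^t$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$,

$$\sum_t\big(\bar r^t-\hat r^t(a^t)\big)\le\sqrt{2T\ln T}.$$

Both $\pi^*(z^t)$ and $a^t_{U_Q}$ lie in $U_Q$, which has side $2Lq\eta$. Thus $r(\pi^*(z^t),b^t,z^t)\le\hat r^t(a^t_{U_Q})+2L^2q\eta$. Combining these bounds with Assumption 2,

$$R^T\le2L^2q\eta T+(1+\ln|\mathcal U_0|)\sqrt{T\eta^{-d}}+\sqrt{2T\ln T}+\Gamma_T .$$

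Substituting $\eta$ and taking a union bound over the three events completes the proof. ∎

#### A.2.2 Proof of Proposition 2

Here $\omega=(1-p\rho)/(2\alpha+d)>\rho_0>\rho$. The first term in the definition of $\omega'$ exceeds $\omega$ because $p\ge2$. The second exceeds $\omega$ because

$$(1-d\rho)(2\alpha+d)-(1-p\rho)(2\alpha+p)=(d-p)(1-\rho/\rho_0)>0 .$$

So $\omega'>\omega$, which gives $1-\alpha\omega'<e(\rho)$. Keep $q$ and $\eta$, and use $h=1/\lceil T^{\omega'}\rceil$. For large $T$, $h<\eta$.

For each level-$J$ cube $Q$ meeting $\mathcal Z$ and each $U\in\mathcal U_0$ meeting $\mathcal A$, choose representatives $z_Q$ and $a_U$. Give $U$ the *grade* $\lfloor r(a_U,z_Q)/\eta\rfloor$ in $Q$. There are at most $1+1/\eta$ grades. In each $Q$, run one search per grade, whose list holds all windows of that grade. Query these searches in decreasing order of grade and play the first answer.

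On the event of Lemma 2, the search holding $U_Q$ never halts. The played action thus lies in a window of at least the same grade as $U_Q$. By Lipschitz continuity, each round loses at most $\eta+4L^2q\eta$ against $\pi^*$. Hence $R^T\le o(T^{1-\rho})$.

Summing Lemma 4 over grades and cubes gives

$$W\le T^{o(1)}\eta^{-d}\Big(\eta^{-p}(\eta/h)^p+\eta^{-1}(\eta/h)^d\Big)=T^{o(1)}\big(h^{-p}\eta^{-d}+h^{-d}\eta^{-1}\big)\le T^{1-2\alpha\omega'+o(1)}.$$

Now apply (2). ∎

### A.3 Supplementary Material for Section 5

*Information gain for (SE).* Information gain is subadditive over a partition of the domain. The $O(l^{-D})$ cells of Lemma 2 therefore give $\gamma^T\le l^{-D}T^{o(1)}$. Conversely, a lattice with spacing $c_Dl$ has $\Theta(l^{-D})\le T$ points in $[0,1]^D$ and kernel matrix at least $I/2$. Thus $\gamma^T=\Omega(l^{-D})$.

*Proof of Corollary 2.* The Matérn RKHS is norm-equivalent to the restriction of the Sobolev space $H^s(\mathbb R^D)$, where $s=\nu+D/2$ (Wendland, 2004, Chapter 10). By Sobolev embedding, its unit ball lies in an $\alpha$-Hölder ball for every $\alpha<\nu$. Theorem 2 with $\rho=0$, $u=p$ and $\alpha$ close to $\nu$ gives the upper bound in part 1.

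For the lower bounds, multiply the constant term in (1) by a fixed smooth cutoff equal to $1$ on $[0,1]^D$. For every integer $i\ge0$, the sum of the $mk$ disjoint bumps has $H^i$ norm $O(\Delta\sqrt{mk}\,h^{D/2-i})$. Interpolating between consecutive integers shows that the RKHS norm of (1) is

$$O\big(\Delta\sqrt{mk}\,h^{-\nu}\big).$$

For part 1, take $\sigma=\eta=1$. Then $m=k=1$ and the regret is identically zero. Let $h$ be the largest power of two not exceeding $T^{-1/(2\nu+p)}$, and let $\Delta=c_0h^\nu$ with $c_0$ small. Since $W\ge Th^{2\nu}$, Lemma 1 gives violation $\Omega(T^{(\nu+p)/(2\nu+p)})$. This is the single-bump construction of Scarlett et al. (2017).

For part 2, we always have $mk\le h^{-D}$, so the RKHS norm is $O(\Delta h^{-s})$. The proof of Theorem 1 for (Hö) therefore applies with $\alpha=s$. In that case $\rho_0=1/(2\nu+2D)<1/(d+2)$, so the assumed regret is at most $T^{1-\rho_0}$ for large $T$. Taking $\epsilon=T^{-\rho_0}$ gives violation

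$$\Omega\big(T^{1-s\rho_0}\big)=\Omega\big(T^{\frac{2\nu+3D}{4\nu+4D}}\big).\qquad∎$$
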